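# On Convergence Rates of Density Ratio Pre-training with Mixed Pseudo-labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted regression under covariate shift starts from an estimate of the density ratio. Duan, Jiao, Kang, Lu and Yang obtain one from a pseudo-labeled sample of points $\epsilon X^P+(1-\epsilon)X^Q$, where $X^P$ is a source covariate, $X^Q$ is a target covariate and $\epsilon$ is a fair coin. With $\epsilon\sim\mathrm{Beta}(a,a)$, the same formula is domain mixup. We ask how well the ratio can then be learned from the pseudo-labeled sample. For an $\alpha$-Hölder log-ratio on $[0,1]^d$ and an arbitrary source distribution $P$, we prove that the minimax squared $L^2(P)$-risk from $m$ mixed points is, up to logarithmic factors,

$$m^{-\frac{2\alpha}{d+a+2\alpha}}\ \vee\ m^{-\frac{2}{2+\min\{a,2\}}}.$$

Mixing therefore adds $a$ to the dimension, and it also sets a limit that no amount of smoothness can overcome. The formula holds in every dimension when the two points of a pair may be dependent, and in every dimension $d\ge5$ when they are independent. The second term is caused by sources concentrated near a hypersurface. The optimal estimator extrapolates in the pseudo-label and uses a different window of pseudo-labels at each resolution.

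**Keywords:** Density ratio estimation, covariate shift, mixup, minimax rates.

## 1 Introduction

Under covariate shift, a regression function is learned with covariates from a source distribution $P$ and evaluated under a target distribution $Q$. The usual correction weights the loss by $\varrho=dQ/dP$ (Shimodaira, 2000). Duan et al. (n.d.) estimate this weight in a pre-training stage. They give $X^P\sim P$ the pseudo-label $+1$ and $X^Q\sim Q$ the pseudo-label $-1$, and merge each pair into one observation,

$$X=\epsilon X^P+(1-\epsilon)X^Q,\qquad Z=\epsilon\cdot(+1)+(1-\epsilon)\cdot(-1). \tag{1}$$

Their $\epsilon$ is a fair coin. When $\log\varrho$ is $\alpha$-Hölder, deep logistic regression on $m$ copies of $(X,Z)$ attains the rate $m^{-2\alpha/(d+2\alpha)}$ up to logarithms (their Lemma 24). This rate needs no regularity of the source density, and it approaches $m^{-1}$ as $\alpha$ grows.

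Formula (1) makes sense for any $\epsilon\in[0,1]$. For $\epsilon\sim\mathrm{Beta}(a,a)$ it is mixup (Zhang et al., 2018) applied across domains, which Xu et al. (2020) use to train domain discriminators. Mixed points have also been proposed as a substitute for raw data that cannot be shared (Huang et al., 2020; Yoon et al., 2021). This suggests a question about the pre-training stage: how much does the pseudo-labeled sample reveal about $\varrho$ when $\epsilon$ is continuous?

One might expect a deconvolution problem with the usual outcome, namely a larger effective dimension. That accounts for only one of the two terms in the answer. The risk is measured under $P$, while the mixed points lie elsewhere. A smooth function can be small on the support of $P$ and much larger just outside it, and this creates a second obstruction.

### 1.1 Contributions

Put

$$\alpha^*=\frac{d+a}{a\wedge2},\qquad \gamma=\frac{2\alpha}{d+a+2\alpha}\wedge\frac{2}{2+(a\wedge2)}.$$

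The two exponents in $\gamma$ coincide at $\alpha=\alpha^*$.

(i) We construct an estimator with risk $m^{-\gamma}$ up to logarithms. It needs no assumption on $P$ or on the dependence between $X^P$ and $X^Q$. Logistic regression cannot be used unchanged, because under mixing the true log-ratio may have a larger population loss than the zero function.

(ii) We prove matching lower bounds, valid even when $P$ is known. The second term already arises for two infinitely differentiable ratios. Smoothness beyond $\alpha^*$ therefore does not improve the minimax exponent, in contrast with the case of a coin.

(iii) We show that the second term disappears for independent pairs whose source density is bounded above and below.

### 1.2 Main Results

Table 1 lists the rates, without logarithmic factors.

Table 1: Minimax rates for the density ratio from $m$ pseudo-labeled points.

| Law of $\epsilon$ | Source and pairing | Rate | Reference |
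|---|---|---|---|
| Fair coin | Any source density | $m^{-\frac{2\alpha}{d+2\alpha}}$ | Duan et al. (n.d.) |
| $\mathrm{Beta}(a,a)$ | Any source, any pairing | $m^{-\gamma}$ | Corollary 11 |
| $\mathrm{Beta}(a,a)$ | Any source, independent pairs¹ | $m^{-\gamma}$ | Corollary 11 |
| $\mathrm{Beta}(a,a)$ | Density bounded above and below, independent pairs² | $m^{-\frac{2\alpha}{d+a+2\alpha}}$ | Theorem 14 |

1. The upper bound always holds. It is matched if $d\ge1+2(a\wedge2)$ or $\alpha\le\alpha^*$.
2. The upper bound always holds. It is matched if $a<2d$.

### 1.3 Preliminaries and Notations

**Notations** Let $\mathcal X=[0,1]^d$, $P\psi=\int\psi\,dP$ and $\|\psi\|_P^2=P\psi^2$. The Euclidean norm is $|\cdot|$. Constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the fixed parameters $d,\alpha,R,v,D$ introduced in Section 3.1. Throughout, $m$ exceeds such a constant, $L=\lceil\log m\rceil$ and $b=2(a\vee1)$.

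**Definition 1 (Hölder balls)** *Write $\alpha=k+r$ with $k$ an integer and $0<r\le1$. The norm $\|\psi\|_{\mathcal H^\alpha}$ is the largest sup-norm of a partial derivative of order at most $k$, plus the largest $r$-Hölder constant of a partial derivative of order $k$. The ball $\mathcal B(A)$ consists of the functions on $\mathbb R^d$ that are $2\pi$-periodic in each variable and have norm at most $A$.*

**Definition 2 (Smoothing)** *Let $\mathcal T_N$ be the space of real trigonometric polynomials with frequencies $k\in\mathbb Z^d$, $|k|\le N$. Fix a real Schwartz function $K$ whose Fourier transform equals one near the origin and vanishes outside the unit ball. Set $S_N\psi=N^dK(N\cdot)*\psi$.*

### 1.4 Organization

Section 2 discusses earlier work. Section 3 defines the model and the estimators, Section 4 states their rates and the lower bounds, and Section 5 concludes. Appendix A collects tools. Appendices B and C prove the upper bounds and the negative results, respectively.

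## 2 Related Topics

### 2.1 Density Ratio Estimation

Ratios are commonly fitted by logistic regression (Bickel et al., 2009) or by least squares (Kanamori et al., 2009). We use the latter contrast. Rates under smoothness of the ratio appear in Kpotufe (2017), Duan et al. (n.d.) and Xu et al. (2025), and Holzmann and Meister (2026) obtain pointwise minimax rates without logarithmic factors. All of these works observe points drawn from $P$ and $Q$ themselves.

### 2.2 Mixup

Carratino et al. (2022) study mixup as a regularizer. Chidambaram et al. (2022) show that the mixup-optimal classifier can misclassify the original data, and Lemma 3 is a version of that phenomenon for density ratios. They also show that a generic finite data set is determined by all of its pairwise midpoints. In (1) each raw point is used only once, so the individual points cannot be recovered in this way. We know of no earlier minimax analysis of the density ratio in this model.

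### 2.3 Measurement Error

The point with the smaller weight in (1) acts as a measurement error of observed scale. The closest theory is that of Delaigle and Meister (2007, 2008) for heteroscedastic errors. Theorem 2.1 of their 2008 paper gives optimal rates for a smooth univariate density under independent errors with known laws. Its balance equation suggests our first exponent. Here the error law is unknown, the error may depend on the signal, and neither distribution need have a density. Our second exponent has no counterpart in that theorem.

Extrapolation to zero error is the idea behind the SIMEX method (Cook and Stefanski, 1994). Estimating each link of a chain separately appears in Bartl and Mendelson (2025). Selection by pairwise comparisons follows Birgé (2006) and Audibert and Catoni (2011). What we add is the choice of links and extrapolation windows that makes the combination optimal for an arbitrary source.

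## 3 Problem Formulation

### 3.1 Mixed Pseudo-labels

Let $(X^P,X^Q)$ be a random pair in $\mathcal X^2$ with marginals $P$ and $Q$. We observe only $\mathcal S=\{(X_i,Z_i)\}_{i=1}^m$, which consists of independent copies of (1). The pseudo-label reveals $\epsilon_i=(1+Z_i)/2$.

**Assumption 1 (Mixing law)** *The weight $\epsilon$ is independent of $(X^P,X^Q)$. It has a known density $v$ on $(0,1)$ with $v(s)=v(1-s)$ and $v(s)\asymp s^{a-1}$ on $(0,1/2]$, for some $a>0$.*

**Assumption 2 (Smooth ratio)** *We have $dQ=\varrho\,dP$ with $\|\log\varrho\|_{\mathcal H^\alpha(\mathcal X)}\le R$, where $\alpha,R>0$ are known.*

Assumption 1 covers every $\mathrm{Beta}(a,a)$ law. Assumption 2 gives $\lambda\le\varrho\le\Lambda$ with $\lambda=e^{-R}$ and $\Lambda=e^R$. We consider three nested models:

- $\mathcal M_{\rm all}$ contains all joint laws of $(X^P,X^Q)$ satisfying Assumption 2.
- $\mathcal M_{\rm ind}$ contains the product laws in $\mathcal M_{\rm all}$.
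- $\mathcal M_{\rm reg}$ contains the laws in $\mathcal M_{\rm ind}$ for which $P$ has a density on $\mathcal X$ with values in $[1/D,D]$, where $D\ge1$ is fixed.

The minimax risk is

$$\mathfrak M_m(\mathcal M)=\inf_{\widehat\varrho}\ \sup_{\mathcal M}\ \mathbb E\|\widehat\varrho-\varrho\|_P^2 .$$

For a coin, $u^*=-\log\varrho$ minimizes the population logistic loss (Duan et al., n.d., Lemma 4). This fails under mixing.

**Lemma 3** *Under Assumption 1, there is a law in $\mathcal M_{\rm reg}$ for which $u^*$ has strictly larger expected loss than $u=0$. This holds for the loss $\log(1+e^{-Zu(X)})$ and for the cross-entropy $\epsilon\log(1+e^{-u(X)})+(1-\epsilon)\log(1+e^{u(X)})$.*

### 3.2 Single-Window Estimators

The conditional mean of $\psi(X)$ given $\epsilon$ equals $P\psi$ at $\epsilon=1$ and $Q\psi$ at $\epsilon=0$. We extrapolate to these endpoints with signed weights. Let $H$ be the unique polynomial of degree less than $L$ such that

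$$\int_0^1H(s)f(s)\,as^{a-1}ds=f(0)$$

for all polynomials $f$ of degree less than $L$. For a window length $0<\tau\le1/2$, put

$$w_\tau(s)=\frac{as^{a-1}}{\tau^av(s)}\,H(s/\tau)\,\mathbb 1\{0<s\le\tau\}. \tag{2}$$

Split the indices into halves $I_1=\{1,\dots,\lfloor m/2\rfloor\}$ and $I_2$, and define

$$\widehat P_\tau\psi=\frac1{|I_2|}\sum_{i\in I_2}w_\tau(1-\epsilon_i)\psi(X_i),\qquad \widehat Q_\tau\psi=\frac1{|I_2|}\sum_{i\in I_2}w_\tau(\epsilon_i)\psi(X_i). \tag{3}$$

Next we choose a hypothesis class. Let $J$ be the least positive integer with $2^J\ge m^{1/(d+a+2\alpha)}$, and set $h=2^{-J}$ and $\delta=h^\alpha$. Then

$$h^{-d-a}/m\asymp\delta^2\asymp m^{-\frac{2\alpha}{d+a+2\alpha}}. \tag{4}$$

Choose $A$ so that every admissible $\varrho$ extends to a member of $\mathcal B(A)$. Let $\mathcal G$ be the image under $S_{2^{J-1}}$ of a maximal sup-norm $\delta$-separated subset of $\mathcal B(A)$, and put

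$$\Psi=\{g-g',\ g^2-g'^2:\ g,g'\in\mathcal G\}.$$

By Lemma 15, some member of $\mathcal G$ is within $C\delta$ of $\varrho$ uniformly on $\mathcal X$. Moreover $\Psi\subset\mathcal T_{1/h}\cap\mathcal B(C)$ and $\log|\Psi|\lesssim h^{-d}$.

Given maps $\widehat P,\widehat Q:\Psi\to\mathbb R$, not necessarily linear, define

$$\widehat g\in\operatorname*{argmin}_{g\in\mathcal G}\ \max_{g'\in\mathcal G}\big\{\widehat P(g^2-g'^2)-2\widehat Q(g-g')\big\},\qquad \widehat\varrho=(\widehat g\vee\lambda)\wedge\Lambda. \tag{5}$$

Ties are always broken in a fixed order. The *single-window estimator* is (5) with $\widehat P=\widehat P_h$ and $\widehat Q=\widehat Q_h$. In this case $\widehat g$ simply minimizes $\widehat P_hg^2-2\widehat Q_hg$.

### 3.3 Multi-Window Estimators

For an arbitrary source, we first replace $\alpha$ by $\alpha\wedge\alpha^*$ throughout the construction. Assumption 2 remains valid after enlarging $R$ by a constant factor. Each $\psi\in\Psi$ is then approximated by a chain

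$$0=\pi_{-1}\psi,\quad\pi_0\psi,\quad\dots,\quad\pi_J\psi=\psi,$$

and each link receives its own window:

$$\widehat P\psi=\sum_{j=0}^J\widehat P_{\tau_j}(\pi_j\psi-\pi_{j-1}\psi),\qquad \widehat Q\psi=\sum_{j=0}^J\widehat Q_{\tau_j}(\pi_j\psi-\pi_{j-1}\psi). \tag{6}$$

*Low smoothness, $2\alpha\le d+a$.* Take $\pi_j\psi=S_{2^j}\psi$ for $0\le j<J$, and $\tau_j=2^{-j-1}$ for $0\le j\le J$.

*High smoothness, $2\alpha>d+a$.* Take

$$\tau_j=2^{-j}(2^jh)^{\alpha\vee1},\qquad0\le j\le J. \tag{7}$$

Use the least mixed source points in the first half of the sample to define

$$I=\{i\in I_1:1-\epsilon_i\le\tau_0\},\qquad\|\psi\|_*^2=\frac1{|I|\vee1}\sum_{i\in I}\psi^2(X_i).$$

For $0\le j<J$, fix a partition of $\Psi$ into at most $\exp(C2^{jd})$ cells of sup-norm diameter at most $2^{-j\alpha}$, which exists by Lemma 15(c). Let $\pi_j\psi$ minimize $\|\cdot\|_*$ over the cell containing $\psi$.

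**Algorithm 1** Multi-window pre-training.

**Input:** The mixed sample $\mathcal S$ and the parameters $v,\alpha,R$.

1. Replace $\alpha$ by $\alpha\wedge\alpha^*$, and construct $\mathcal G$ and $\Psi$.
2. Choose the windows $\tau_j$ and the chains $\pi_j\psi$, using only the observations in $I_1$.
3. Compute the means (6) from the observations in $I_2$.

**Output:** The *multi-window estimator* $\widehat\varrho$ given by (5).

**Remark 4** *For $\alpha>1$, a link at level $j$ has gradient of order at most $2^{-j(\alpha-1)}$. The window (7) is chosen so that mixing changes its value by $O(\delta)$. Coarse links are steep and need narrow windows, but there are few of them. Fine links are numerous, but they are flat and can use wider windows. The condition $\alpha\le\alpha^*$ ensures that every level has enough observations.*

## 4 Convergence Rates Analysis

This section answers the following question.

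> *At what rate can the density ratio be learned from mixed pseudo-labels, and does that rate depend on the shape of the source distribution?*

Two lemmas serve both estimators. Write

$$\sigma_\tau^2(\psi)=\sup_{t\in[0,\tau]\cup[1-\tau,1]}\mathbb E\,\psi^2\big(tX^P+(1-t)X^Q\big).$$

**Lemma 5 (Extrapolated means)** *Let Assumption 1 hold, and let $\psi\in\mathcal T_N$, $0<\tau\le\frac1N\wedge\frac12$ and $x\ge1$. With probability at least $1-4e^{-x}$,*

$$|\widehat P_\tau\psi-P\psi|+|\widehat Q_\tau\psi-Q\psi|\lesssim L^b\Big(\sigma_\tau(\psi)\sqrt{\frac{x}{m\tau^a}}+\|\psi\|_\infty\frac{x}{m\tau^a}\Big).$$

**Lemma 6 (Oracle inequality)** *Let Assumption 2 hold. Suppose that, for some $\Gamma\ge1$,*

$$|\widehat P\psi-P\psi|+|\widehat Q\psi-Q\psi|\le\Gamma\delta\,(\|\psi\|_P+\delta)\qquad\text{for all }\psi\in\Psi. \tag{8}$$

*Then the estimator (5) satisfies*

$$\|\widehat\varrho-\varrho\|_P^2\le6\min_{g\in\mathcal G}\|g-\varrho\|_P^2+C\Gamma^2\delta^2 .$$

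### 4.1 Arbitrary Source Distributions

#### 4.1.1 Upper bound

The main work is to obtain (8), whose right side involves the norm under $P$, from observations that are not distributed according to $P$.

**Lemma 7** *Let Assumptions 1 and 2 hold with $\alpha\le\alpha^*$. With probability at least $1-C/m$, the means (6) satisfy (8) with $\Gamma=CL^{b+2}$.*

**Theorem 8 (Convergence rate of the multi-window estimator)** *Under Assumption 1, for all $d\ge1$ and $\alpha>0$, Algorithm 1 satisfies*

$$\sup_{\mathcal M_{\rm all}}\mathbb E\|\widehat\varrho-\varrho\|_P^2\lesssim m^{-\gamma}(\log m)^{2b+4}.$$

**Remark 9 (Network form)** *The estimator can be stored as $\exp(-\widehat u)$ with $\widehat u$ a ReLU network. Take a smooth, compactly supported $\ell$ equal to $-\log$ on $[\lambda,\Lambda]$. A network with $O(h^{-d}\log m)$ nonzero parameters approximates $\ell\circ\widehat g$ uniformly within $\delta$ (Schmidt-Hieber, 2020, Theorem 5). After clipping its output to $[-R,R]$, we have $|e^{-\widehat u}-\varrho|\lesssim|\widehat g-\varrho|+\delta$. The proof of Lemma 6 bounds the error of $\widehat g$ itself, so the rate is unchanged.*

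#### 4.1.2 Lower bounds

**Theorem 10** *Under Assumption 1, the following bounds hold even if $P$ is known and absolutely continuous.*

*(i) For all $d\ge1$, $\ \mathfrak M_m(\mathcal M_{\rm ind})\gtrsim m^{-\frac{2\alpha}{d+a+2\alpha}}$.*

*(ii) For all $d\ge1$, $\ \mathfrak M_m(\mathcal M_{\rm all})\gtrsim m^{-\frac2{2+(a\wedge2)}}(\log m)^{-2}$.*

*(iii) For $d\ge2$ and $\kappa=2\wedge\frac{d-1}2$, $\ \mathfrak M_m(\mathcal M_{\rm ind})\gtrsim m^{-\frac2{2+(a\wedge\kappa)}}(\log m)^{-2}$.*

Theorems 8 and 10 together determine the exponent.

**Corollary 11 (Minimax rate)** *Under Assumption 1, for all $d\ge1$ and $\alpha,a>0$,*

$$m^{-\gamma}(\log m)^{-2}\lesssim\mathfrak M_m(\mathcal M_{\rm all})\lesssim m^{-\gamma}(\log m)^{2b+4}.$$

*The same bounds hold for $\mathcal M_{\rm ind}$ if $\alpha\le\alpha^*$ or $d\ge1+2(a\wedge2)$, and in particular whenever $d\ge5$.*

**Remark 12** *In part (iii), $P$ lives on a spherical shell of thickness $\eta$, and the ratio varies linearly across the shell. The squared distance to be detected is of order $\eta^2$. For $a<2$ and $d\ge5$, the information comes mainly from the fraction $\eta^a$ of points whose displacement is comparable to that thickness or smaller. The balance $m\eta^{2+a}\asymp1$ gives the second exponent. The slope across the shell stays fixed as $\eta\to0$, so no smoothness assumption excludes this example.*

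**Remark 13 (Pre-training sample size)** *In Lemma 23 of Duan et al. (n.d.), pre-training enters the regression bound through $\mathbb E\|\widehat\varrho-\varrho\|_P^2$. To bring its worst case over $\mathcal M_{\rm all}$ down to the regression rate $n^{-2\beta/(d+2\beta)}$, it is necessary and sufficient, up to logarithms, to have*

$$m\gtrsim n^{\frac{2\beta}{\gamma(d+2\beta)}}.$$

*For $a\ge2$ and $\alpha\to\infty$, this is the square of the requirement for a coin. The statement concerns the pre-training term and is not a lower bound for regression by other methods.*

### 4.2 Regular Source Distributions

For independent pairs and a density bounded above and below, one window suffices and all of the smoothness can be used.

**Theorem 14 (Convergence rate of the single-window estimator)** *Under Assumption 1, for every $\alpha>0$, the single-window estimator satisfies*

$$\sup_{\mathcal M_{\rm reg}}\mathbb E\|\widehat\varrho-\varrho\|_P^2\lesssim m^{-\frac{2\alpha}{d+a+2\alpha}}(\log m)^{2b+2}.$$

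*If $a<2d$, then $\mathfrak M_m(\mathcal M_{\rm reg})\gtrsim m^{-2\alpha/(d+a+2\alpha)}$.*

## 5 Conclusion

Replacing the coin in the pseudo-labeled sample by a continuous weight has two costs. The dimension in the rate increases from $d$ to $d+a$, and sources near a hypersurface cap the exponent at $2/(2+(a\wedge2))$. One estimator attains the resulting rate for every source and every pairing.

We have not determined the exponent for independent pairs when $d\le4$, $a>(d-1)/2$ and $\alpha>\alpha^*$ all hold, nor proved a lower bound for regular sources when $a\ge2d$. The logarithmic factors are not optimized. The estimator also uses the value of $\alpha$ and searches a large finite class, so an adaptive and computationally efficient version remains to be found.

## Appendix A. Supplementary Lemmas

The following facts are classical. See Nikol'skii (1975) for (a) and (b), van der Vaart and Wellner (1996, Theorem 2.7.1) for (c), and Stein (1970, Chapter VI) for the extension in (d).

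**Lemma 15** *Let $N\ge1$ and fix $s>0$.*

*(a) For periodic $\psi$, we have $S_N\psi\in\mathcal T_N$ and*

$$\|\psi-S_N\psi\|_\infty\lesssim N^{-s}\|\psi\|_{\mathcal H^s},\quad\|S_N\psi\|_{\mathcal H^s}\lesssim\|\psi\|_{\mathcal H^s},\quad\|\nabla S_N\psi\|_\infty\lesssim N\|\psi\|_\infty.$$

*(b) If $\psi\in\mathcal T_N$, the $k$-th derivative of $t\mapsto\psi(x+ty)$ is bounded by $(N|y|)^k\|\psi\|_\infty$.*

*(c) The sup-norm $\varepsilon$-covering number of $\mathcal B(A)$ is at most $\exp\{C(A/\varepsilon)^{d/\alpha}\}$.*

*(d) Every member of $\mathcal H^\alpha(\mathcal X)$ has a $2\pi$-periodic extension of comparable norm. Products, and compositions with a fixed smooth function, map Hölder balls into Hölder balls.*

The next comparison of norms is of a known type (van de Geer, 2014). We prove the form needed here.

**Lemma 16** *Let $\alpha>d/2$ and $x\ge1$, and fix $A$. Let $Y_1,\dots,Y_n$ be independent with law $P$, and put $\|\psi\|_n^2=n^{-1}\sum_i\psi^2(Y_i)$. There is $r=C_A\sqrt{x/n}$ such that, with probability at least $1-e^{-x}$, every $\psi\in\mathcal B(A)$ satisfies*

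$$\|\psi\|_n\le2\|\psi\|_P+2r,\qquad\|\psi\|_P\le2\|\psi\|_n+2r.$$

**Proof of Lemma 16** Let $W$ be the supremum of $|\|\psi\|_n^2-\|\psi\|_P^2|$ over $\psi\in\mathcal B(A)$ with $\|\psi\|_P\le r$. On this set,

$$\|\psi^2-\psi'^2\|_n\le2(r^2+W)^{1/2}\|\psi-\psi'\|_\infty.$$

The sup-norm entropy integral converges because $\alpha>d/2$. Symmetrization, Dudley's bound and Jensen's inequality therefore give $\mathbb EW\lesssim n^{-1/2}(r^2+\mathbb EW)^{1/2}$. Hence $\mathbb EW\lesssim r/\sqrt n+1/n$.

Since $P\psi^4\le A^2r^2$, Talagrand's inequality (Bousquet, 2002) yields, with probability at least $1-e^{-x}$,

$$W\lesssim\mathbb EW+r\sqrt{x/n}+x/n.$$

The constants do not depend on $r$, so $W\le r^2/2$ when $C_A$ is large. Both claims follow at once if $\|\psi\|_P\le r$. Otherwise, applying the bound to $r\psi/\|\psi\|_P$ gives $\|\psi\|_n^2/\|\psi\|_P^2\in[1/2,3/2]$. ∎

## Appendix B. Error Analysis for the Estimators

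### B.1 Extrapolation and Selection

**Proof of Lemma 5** By symmetry it suffices to treat $\widehat P_\tau$.

*Step 1. Size of the weights.* Let $M=\max_{[0,1]}|H|$. Markov's inequality for polynomials gives $|H'|\le2L^2M$ on $[0,1]$. Thus $|H|\ge M/2$ on a subinterval of length $1/(4L^2)$. This interval has measure $\gtrsim L^{-b}$ under $as^{a-1}ds$, so

$$M^2L^{-b}\lesssim\int_0^1H^2(s)\,as^{a-1}ds=H(0)\le M.$$

Put $S=1-\epsilon$, which has density $v$. By (2) and Assumption 1,

$$|w_\tau(S)|\lesssim L^b\tau^{-a}\mathbb 1\{S\le\tau\},\qquad\Pr(S\le\tau)\lesssim\tau^a.$$

*Step 2. Bias.* Let $F(s)=\mathbb E\psi(X^P+s(X^Q-X^P))$. Then $F(0)=P\psi$ and $\mathbb E\widehat P_\tau\psi=\mathbb E[w_\tau(S)F(S)]$. By (2), $\mathbb E[w_\tau(S)f(S)]=f(0)$ for every polynomial $f$ of degree less than $L$. Subtract the Taylor polynomial of $F$ at zero and apply Lemma 15(b):

$$|\mathbb E\widehat P_\tau\psi-P\psi|\lesssim L^b\frac{(\sqrt d\,N\tau)^L}{L!}\|\psi\|_\infty\lesssim\frac{L^b\|\psi\|_\infty}{m}.$$

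The last step uses $N\tau\le1$ and $d^{L/2}/L!\le e^{e\sqrt d}e^{-L}$.

*Step 3. Deviation.* Each summand in (3) is bounded by $CL^b\tau^{-a}\|\psi\|_\infty$ and has second moment at most $CL^{2b}\tau^{-a}\sigma_\tau^2(\psi)$. Bernstein's inequality gives the stated bound with probability at least $1-2e^{-x}$. Its second term absorbs the bias. ∎

**Proof of Lemma 6** Write $e(g)=\|g-\varrho\|_P$, and let $\Delta(g,g')$ be the expression in braces in (5). Since $dQ=\varrho\,dP$,

$$P(g^2-g'^2)-2Q(g-g')=e^2(g)-e^2(g').$$

The class $\mathcal G$ is uniformly bounded, so (8) implies

$$|\Delta(g,g')-e^2(g)+e^2(g')|\le C\Gamma\delta\{e(g)+e(g')+\delta\}\le\tfrac12e^2(g)+\tfrac12e^2(g')+E,$$

where $E=C'\Gamma^2\delta^2$. Let $g^*$ minimize $e$ over $\mathcal G$. By the definition of $\widehat g$,

$$\tfrac12e^2(\widehat g)-\tfrac32e^2(g^*)-E\le\Delta(\widehat g,g^*)\le\max_{g'}\Delta(g^*,g')\le\tfrac32e^2(g^*)+E.$$

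Therefore $e^2(\widehat g)\le6e^2(g^*)+4E$. Clipping to $[\lambda,\Lambda]$ cannot increase the error. ∎

### B.2 Arbitrary Source Distributions

**Proof of Lemma 7** Write $\psi_j=\pi_j\psi-\pi_{j-1}\psi$, so that $\psi=\sum_{j=0}^J\psi_j$. In both constructions $\|\psi_j\|_\infty\lesssim2^{-j\alpha}$.

At level $j$ we apply Lemma 5 to at most $\exp(C2^{jd})$ functions, with $x=x_j=(C+2)2^{jd}L$. The total failure probability of these applications is at most $4(J+1)m^{-2}\lesssim1/m$.

*Step 1. Low smoothness.* The unit ball of $(\mathcal T_{2^j},\|\cdot\|_\infty)$ has a $1/2$-net of size at most $\exp(C2^{jd})$. Apply Lemma 5 to this net, using $\sigma_\tau\le1$ and $2^{j(d+a)}/m\lesssim1$. The norm of a linear functional is at most twice its largest absolute value on the net. Thus, for all $f\in\mathcal T_{2^j}$,

$$|\widehat P_{\tau_j}f-Pf|+|\widehat Q_{\tau_j}f-Qf|\lesssim L^{b+1}2^{j(d+a)/2}m^{-1/2}\|f\|_\infty .$$

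Take $f=\psi_j\in\mathcal T_{2^j}$. Since $2\alpha\le d+a$, relation (4) gives

$$2^{j((d+a)/2-\alpha)}m^{-1/2}\le h^\alpha(h^{-d-a}/m)^{1/2}\lesssim\delta^2.$$

Summing over the $J+1\lesssim L$ levels proves (8) in this case.

*Step 2. High smoothness: the windows.* Now let $2\alpha>d+a$. Together with $\alpha\le\alpha^*$, this forces $a<2$ and $a(\alpha\vee1)\le d+a$. By (7) and (4), for $0\le j\le J$,

$$\tau_j\le h,\qquad\frac{2^{jd}}{m\tau_j^a}=\frac{h^{-d-a}}m\,(2^jh)^{d+a-a(\alpha\vee1)}\lesssim\delta^2. \tag{9}$$

*Step 3. High smoothness: norms of the links.* The variable $|I|$ is binomial. Its mean is of order $m\tau_0^a$, which is $\gtrsim\delta^{-2}$ by (9). Chernoff's bound gives $|I|\gtrsim\delta^{-2}$ with probability at least $1-C/m$.

Conditionally on the weights, the unobserved points $X_i^P$, $i\in I$, are independent with law $P$. For these indices and all $\psi\in\Psi$,

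$$|\psi(X_i)-\psi(X_i^P)|\lesssim\tau_0^{\alpha\wedge1}=\delta.$$

Apply Lemma 16 to these points with $x=L$. With probability at least $1-C/m$, all $\psi\in\Psi$ satisfy

$$\|\psi\|_*\lesssim\|\psi\|_P+\sqrt L\delta,\qquad\|\psi\|_P\lesssim\|\psi\|_*+\sqrt L\delta.$$

By construction, $\|\pi_j\psi\|_*\le\|\psi\|_*$. Using also $\varrho\le\Lambda$, we obtain on this event

$$\|\psi_j\|_P+\|\psi_j\|_Q\lesssim\|\psi\|_P+\sqrt L\delta. \tag{10}$$

*Step 4. High smoothness: the effect of mixing on a link.* We claim that

$$|\psi_j(x)-\psi_j(y)|\lesssim\delta\qquad\text{whenever }|x-y|\le\sqrt d\,\tau_j.$$

If $\alpha\le1$, then $\tau_j=h$, and the claim follows from $\psi_j\in\mathcal B(C)$. If $\alpha>1$, Lemma 15(a) gives

$$\|\nabla\psi_j\|_\infty\le\|\nabla S_{2^j}\psi_j\|_\infty+\|\nabla\psi_j-S_{2^j}\nabla\psi_j\|_\infty\lesssim2^{-j(\alpha-1)},$$

and the claim follows from $\tau_j=2^{j(\alpha-1)}\delta$. Combining the claim with (10),

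$$\sigma_{\tau_j}(\psi_j)\lesssim\|\psi\|_P+\sqrt L\delta.$$

*Step 5. High smoothness: summation.* Condition on the first half of the sample. A link at level $j$ is determined by two cells, with singletons as the cells at level $J$. There are therefore at most $\exp(C2^{jd})$ such links. They belong to $\mathcal T_{1/h}$, and $\tau_j\le h$. Lemma 5 and (9) give, for all $\psi$ and $j$ simultaneously,

$$|\widehat P_{\tau_j}\psi_j-P\psi_j|+|\widehat Q_{\tau_j}\psi_j-Q\psi_j|\lesssim L^b\big\{(\|\psi\|_P+\sqrt L\delta)\sqrt L\delta+L\delta^2\big\}.$$

Summing over $j$ proves (8). ∎

**Proof of Theorem 8** After $\alpha$ is replaced by $\alpha\wedge\alpha^*$, relation (4) reads $\delta^2\asymp m^{-\gamma}$. Lemmas 6 and 7 bound the loss by $CL^{2b+4}\delta^2$ outside an event of probability $C/m$. On that event the loss is at most $\Lambda^2$. ∎

### B.3 Regular Source Distributions

**Proof of Theorem 14, upper bound** The point $tX^P+(1-t)X^Q$ lies in $\mathcal X$. Conditioning on the summand with the smaller weight shows that its density is at most $2^d\Lambda D$. Hence $\sigma_h^2(\psi)\le2^d\Lambda D^2\|\psi\|_P^2$.

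Apply Lemma 5 to every $\psi\in\Psi$ with $\tau=h$ and $x=Ch^{-d}L$. By (4), condition (8) holds with $\Gamma=CL^{b+1}$ and probability at least $1-C/m$. Lemma 6 and the boundedness of the loss finish the proof. ∎

## Appendix C. Lower Bounds

Let $U$ be an auxiliary variable that contains $\epsilon$ and has the same law under two hypotheses. Let $\chi^2(U)$ be the $\chi^2$-divergence between the two conditional laws of $X$ given $U$. Data processing and the chain rule show that the Kullback–Leibler divergence between the two laws of $\mathcal S$ satisfies

$$\mathrm{KL}\le m\,\mathbb E\chi^2(U). \tag{11}$$

For fixed $\kappa>0$ and $0<\eta\le1/2$, integration against $v$ gives

$$\mathbb E\Big(1\wedge\frac\eta\epsilon\Big)^\kappa\lesssim\begin{cases}\eta^a,&\kappa>a,\\ \eta^{\kappa}\log(1/\eta),&\kappa\le a.\end{cases} \tag{12}$$

We use the lemmas of Le Cam and Assouad (Tsybakov, 2009, Chapter 2) in the following forms. Two hypotheses at squared distance $\Delta$ with $\mathrm{KL}\le1/2$ force risk $\gtrsim\Delta$. A hypercube of $M$ disjointly supported perturbations, each of squared norm at least $\Delta$, forces risk $\gtrsim M\Delta$ if $\mathrm{KL}\le1/2$ between neighbors. Below, $\theta>0$ is a sufficiently small constant.

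### C.1 The First Exponent

**Proof of Theorem 10(i)** Fix an integer $k>a/2$. Let $P$ have density $p(x)\propto x_1^{2k}(1-x_1)^{2k}$ on $\mathcal X$, extended by zero. Then $p$ is $k$ times continuously differentiable in $x_1$, and $\int(\partial_1^kp)^2/p<\infty$.

Take $h=m^{-1/(d+a+2\alpha)}$ and $M\asymp h^{-d}$ disjoint cubes $z_j+(0,h)^d$ inside $[1/4,3/4]^d$. For a nonzero $\phi\in C_c^\infty((0,1)^d)$ and $\omega\in\{0,1\}^M$, put

$$F_j(x)=\theta h^{\alpha+k}\phi\Big(\frac{x-z_j}h\Big),\qquad f_j=\partial_1^kF_j,\qquad q_\omega=p+\sum_j\omega_jf_j.$$

Each $f_j$ integrates to zero, and $\|q_\omega/p-1\|_{\mathcal H^\alpha}\lesssim\theta$. Thus $q_\omega\ge p/2$ is a density satisfying Assumption 2. Moreover $\|f_j/p\|_P^2\asymp\theta^2h^{2\alpha+d}$.

Let the pair be independent and take $U=\epsilon$. Put $t=\epsilon/(1-\epsilon)\ge\epsilon$ and $p_t=t^{-d}p(\cdot/t)$. The variable $X/(1-\epsilon)$ has conditional density $q_\omega*p_t$. For neighbors differing in coordinate $j$,

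$$\chi^2(\epsilon)=\int\frac{(f_j*p_t)^2}{q_\omega*p_t}.$$

For densities $q,p'$ and functions $F,G$, the Cauchy–Schwarz inequality gives

$$(F*G)^2\le\Big(\frac{F^2}q*\frac{G^2}{p'}\Big)(q*p'),$$

and therefore

$$\int\frac{(F*G)^2}{q*p'}\le\int\frac{F^2}q\int\frac{G^2}{p'}. \tag{13}$$

Apply (13) to both sides of the identity $f_j*p_t=F_j*\partial_1^kp_t$. The two resulting bounds give

$$\chi^2(\epsilon)\lesssim\theta^2h^{2\alpha+d}(1\wedge h/\epsilon)^{2k}.$$

By (11) and (12), $\mathrm{KL}\lesssim\theta^2mh^{2\alpha+d+a}=\theta^2$. Assouad's lemma gives risk $\gtrsim Mh^{2\alpha+d}\asymp h^{2\alpha}$. ∎

**Proof of Theorem 14, lower bound** Repeat the construction with $p=\mathbb 1_{\mathcal X}$, $k=d$ and $f_j=\partial_1\cdots\partial_dF_j$. Inequality (13) still gives $\chi^2(\epsilon)\lesssim\theta^2h^{2\alpha+d}$.

The function $f_j*p_t$ is $t^{-d}$ times a signed sum of $2^d$ translates of $F_j$. Hence

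$$\int(f_j*p_t)^2\lesssim\theta^2h^{2\alpha+3d}t^{-2d}.$$

If $y$ is in its support, each interval $[y_l-t,y_l]$ meets $[1/4,3/4]$. Its intersection with $[0,1]$ then has length at least $t\wedge\frac14$, so $(q_\omega*p_t)(y)\gtrsim(1+t)^{-d}$. Since $(1+t)/t^2\le\epsilon^{-2}$, we obtain

$$\chi^2(\epsilon)\lesssim\theta^2h^{2\alpha+d}(1\wedge h/\epsilon)^{2d}.$$

For $a<2d$, the proof ends as before. ∎

### C.2 The Second Exponent

**Proof of Theorem 10(ii) and (iii)** Let $\eta\le1/16$. Fix $\varphi\in C_c^\infty((-1/8,1/8))$ with $\varphi(y)=y$ for $|y|\le1/16$.

*Step 1. Reduction to a sign.* Let $V$ be uniform on $[-1,1]$ under hypothesis $0$, and have density $(1+\theta\eta y)/2$ there under hypothesis $1$. The law of $|V|$ is the same in both cases. Given $|V|$, its sign is positive with probability $1/2$ and $(1+\theta\eta|V|)/2$, respectively.

In both constructions below, $X$ is a function of $V$ and of independent variables whose laws do not depend on the hypothesis. The variable $U$ consists of $|V|$ and some of those variables. Let $\nu_\pm$ be the law of $X$ given $U$ and the sign of $V$. Then

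$$\chi^2(U)=\frac{\theta^2\eta^2V^2}2\int\frac{(d\nu_+-d\nu_-)^2}{d\nu_++d\nu_-}\le\theta^2\eta^2\,\mathrm{Hel}^2(\nu_+,\nu_-), \tag{14}$$

where $\mathrm{Hel}^2(\nu_+,\nu_-)=\int(\sqrt{d\nu_+}-\sqrt{d\nu_-})^2\le2$. We will arrange that $\varrho_0=1$, that $\|\varrho_1-\varrho_0\|_P^2\asymp\theta^2\eta^2$, and that

$$\mathrm{Hel}^2(\nu_+,\nu_-)\lesssim(1\wedge\eta/\epsilon)^\kappa\log(1/\eta). \tag{15}$$

Given these properties, (11), (12) and (14) yield

$$\mathrm{KL}\lesssim\theta^2m\eta^{2+(a\wedge\kappa)}\log^2(1/\eta).$$

Choose $\eta=(m\log^2m)^{-1/(2+(a\wedge\kappa))}$. Then $\mathrm{KL}\le1/2$, and Le Cam's lemma gives risk $\gtrsim\eta^2\ge m^{-2/(2+(a\wedge\kappa))}(\log m)^{-2}$.

*Step 2. A slab, with dependent pairs and $\kappa=2$.* Let $V'$ be uniform on $[-1,1]$, and let $G$ have density $4\sin^2(2\pi y)$ on $[1/2,1]$. According to a fair coin, let the first coordinates of $(X^P,X^Q)$ be

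$$(1/4+\eta V',\ G)\qquad\text{or}\qquad(G,\ 1/4+\eta V).$$

All other coordinates are independent and uniform on $[0,1]$. The source is the same under both hypotheses, and the ratios are $\varrho_0=1$ and $\varrho_1(x)=1+\theta\varphi(x_1-1/4)$. They satisfy Assumption 2, and $\|\varrho_1-\varrho_0\|_P^2=\theta^2\eta^2/6$.

Let $U$ consist of $\epsilon$, $|V|$, the coin and all other coordinates. For the first outcome of the coin, $\nu_+=\nu_-$. For the second, dividing the first coordinate by $\epsilon$ turns $\nu_\pm$ into two translates of the law of $G$, at distance at most $2\eta/\epsilon$. The square root of the density of $G$ is Lipschitz on $\mathbb R$ and compactly supported. Thus (15) holds with $\kappa=2$, which proves (ii).

*Step 3. A shell, with independent pairs and $\kappa=2\wedge\frac{d-1}2$.* Let $z$ be the center of $\mathcal X$. Let $\Theta,\Theta'$ be uniform on the unit sphere and $V'$ uniform on $[-1,1]$. Put

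$$X^P=z+(1/4+\eta V')\Theta',\qquad X^Q=z+(1/4+\eta V)\Theta.$$

The ratios are $\varrho_0=1$ and $\varrho_1(x)=1+\theta\varphi(|x-z|-1/4)$. The latter is smooth and does not depend on $\eta$, so Assumption 2 holds. Also $\|\varrho_1-\varrho_0\|_P^2=\theta^2\eta^2/3$.

Take $U=(\epsilon,V',|V|)$, and write $r=1/4+\eta V'$ and $r_\pm=1/4\pm\eta|V|$. Both $\nu_+$ and $\nu_-$ are invariant under rotations about $z$. Their Hellinger distance therefore equals that between the laws of

$$|X-z|^2=\epsilon^2r^2+(1-\epsilon)^2r_\pm^2+2\epsilon(1-\epsilon)rr_\pm T,$$

where $T=\langle\Theta,\Theta'\rangle$ has density $f(y)\propto(1-y^2)^{(d-3)/2}$ on $(-1,1)$. A common affine map turns these two laws into those of $T$ and $\xi T+\xi'$, with

$$\xi=\frac{r_+}{r_-}\ge1,\qquad\xi'=\frac{(1-\epsilon)(r_+^2-r_-^2)}{2\epsilon rr_-}\ge0.$$

As $r,r_\pm\in[3/16,5/16]$, we have $(\xi-1)+\xi'\le\zeta:=26\eta/\epsilon$.

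If $\zeta>1/20$, then (15) is immediate. Suppose that $\zeta\le1/20$. The set $\{|y|>1-4\zeta\}$ has probability $\lesssim\zeta^{(d-1)/2}$ under both laws. Off this set, $y'=(y-\xi')/\xi$ satisfies $|y'-y|\le\zeta\le(1-|y|)/4$, and consequently

$$\Big|\sqrt{f(y')/\xi}-\sqrt{f(y)}\Big|\lesssim\frac{\zeta}{1-|y|}\sqrt{f(y)}.$$

It follows that

$$\mathrm{Hel}^2(\nu_+,\nu_-)\lesssim\zeta^{(d-1)/2}+\zeta^2\int_{4\zeta}^1s^{(d-7)/2}ds\lesssim\zeta^\kappa\log(1/\zeta).$$

Since $\zeta\ge\eta$, this is (15), which proves (iii). ∎

### C.3 Failure of Logistic Regression

**Proof of Lemma 3** Take independent pairs with $P$ uniform and $\varrho(x)=1+\theta\cos(2\pi kx_1)$, where $k$ is a positive integer and $0<\theta\le1/2$. Let $Y$ be the first coordinate of $X$, and let $\mu_\theta$ be the law of $(Y,Z)$. After subtracting their value $\log2$ at $u=0$, the two losses are

$$-\tfrac12Zu+\log\cosh(Zu/2)\qquad\text{and}\qquad-\tfrac12Zu+\log\cosh(u/2).$$

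Both are bounded in absolute value by $|u|$.

The law $\mu_0$ is invariant under $Z\mapsto-Z$, and $\frac\theta2|\cos(2\pi kY)|\le|u^*(X)|\le2\theta$. Under $\mu_0$, both excess losses of $u^*$ therefore have mean $\gtrsim\theta^2\,\mathbb E_{\mu_0}[Z^2\cos^2(2\pi kY)]$. By the Riemann–Lebesgue lemma, the last expectation tends to $\mathbb EZ^2/2>0$ as $k\to\infty$.

The perturbation $\theta\cos(2\pi ky)\mathbb 1_{[0,1]}(y)$ has a primitive of $L^1$-norm at most $\theta/(2\pi k)$. Its convolution with the uniform density on $[0,t]$ thus has $L^1$-norm at most $\theta(1\wedge\frac1{kt})$. With $t=\epsilon/(1-\epsilon)$, this gives

$$\|\mu_\theta-\mu_0\|_{L^1}\le\theta\,\mathbb E\Big(1\wedge\frac1{k\epsilon}\Big).$$

Replacing $\mu_0$ by $\mu_\theta$ changes the mean excess loss by at most $2\theta^2\,\mathbb E(1\wedge\frac1{k\epsilon})$, and this expectation tends to zero as $k\to\infty$. For a large fixed $k$, both mean excess losses are therefore positive for every $\theta\in(0,1/2]$. Finally, take $\theta$ small enough for Assumption 2. ∎

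## References

J.-Y. Audibert and O. Catoni. Robust Linear Least Squares Regression. *The Annals of Statistics*, 39(5), 2011.

D. Bartl and S. Mendelson. Uniform Mean Estimation via Generic Chaining. Preprint, 2025.

S. Bickel, M. Brückner, and T. Scheffer. Discriminative Learning under Covariate Shift. *Journal of Machine Learning Research*, 10, 2009.

L. Birgé. Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42(3), 2006.

O. Bousquet. A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes. *Comptes Rendus Mathématique*, 334(6), 2002.

L. Carratino, M. Cissé, R. Jenatton, and J.-P. Vert. On Mixup Regularization. *Journal of Machine Learning Research*, 23, 2022.

M. Chidambaram, X. Wang, Y. Hu, C. Wu, and R. Ge. Towards Understanding the Data Dependency of Mixup-style Training. In *ICLR*, 2022.

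J. R. Cook and L. A. Stefanski. Simulation-Extrapolation Estimation in Parametric Measurement Error Models. *Journal of the American Statistical Association*, 89, 1994.

A. Delaigle and A. Meister. Nonparametric Regression Estimation in the Heteroscedastic Errors-in-Variables Problem. *Journal of the American Statistical Association*, 102, 2007.

A. Delaigle and A. Meister. Density Estimation with Heteroscedastic Error. *Bernoulli*, 14(2):562–579, 2008.

C. Duan, Y. Jiao, L. Kang, X. Lu, and J. Z. Yang. On Convergence Rates of Deep Nonparametric Regression under Covariate Shift. Manuscript, n.d.

H. Holzmann and A. Meister. Local Polynomial Density Ratio Estimation. arXiv:2609.38412, 2026.

Y. Huang, Z. Song, K. Li, and S. Arora. InstaHide: Instance-Hiding Schemes for Private Distributed Learning. In *ICML*, 2020.

T. Kanamori, S. Hido, and M. Sugiyama. A Least-Squares Approach to Direct Importance Estimation. *Journal of Machine Learning Research*, 10:1391–1445, 2009.

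S. Kpotufe. Lipschitz Density-Ratios, Structured Data, and Data-Driven Tuning. In *AISTATS*, 2017.

S. M. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

J. Schmidt-Hieber. Nonparametric Regression using Deep Neural Networks with ReLU Activation Function. *The Annals of Statistics*, 48(4):1875–1897, 2020.

H. Shimodaira. Improving Predictive Inference under Covariate Shift by Weighting the Log-Likelihood Function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. van de Geer. On the Uniform Convergence of Empirical Norms and Inner Products, with Application to Causal Inference. *Electronic Journal of Statistics*, 8, 2014.

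A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

M. Xu, J. Zhang, B. Ni, T. Li, C. Wang, Q. Tian, and W. Zhang. Adversarial Domain Adaptation with Domain Mixup. In *AAAI*, 2020.

S. Xu, Z. Yu, and J. Huang. Estimating Unbounded Density Ratios: Applications in Error Control under Covariate Shift. Preprint, 2025.

T. Yoon, S. Shin, S. J. Hwang, and E. Yang. FedMix: Approximation of Mixup under Mean Augmented Federated Learning. In *ICLR*, 2021.

H. Zhang, M. Cissé, Y. N. Dauphin, and D. Lopez-Paz. mixup: Beyond Empirical Risk Minimization. In *ICLR*, 2018.
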